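# Koopman Model Predictive Control without Lipschitz Lifting: A Horizon-Free Stability Margin and a Converse Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang, Cortés and Zheng proved that Koopman Model Predictive Control (MPC) is locally exponentially stable if the lifting is Lipschitz at the origin, the closed-loop prediction error is small, and there are no state constraints. Their hypotheses can hold only for plants with a stabilizable linearization. We prove exponential convergence with no regularity of the plant or the lifting, under a weaker error bound. The error margin is explicit and independent of the lifting and the horizon. Convex state constraints are handled by an arbitrarily small tightening. We then prove a converse. If some feedback respects the input constraints and the tightened state constraints, and has a bounded, exponentially decaying cost-to-go, then a finite-dimensional linear Koopman model meets our margin on the same region for all long enough horizons. Without state constraints, this characterizes the regions that can be certified. For feedbacks that reach the origin in $M$ steps, with $n$ states and $m$ inputs, lifted dimension $(n+m)M$ suffices, and reproducing the feedback can require $0.99\,nM$. The converse is an existence result: its dictionary is built from the feedback, and its model is accurate only in closed loop.

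## 1. Introduction

Model Predictive Control (MPC) enforces constraints by repeatedly optimizing a predicted trajectory (Rawlings et al., 2017). For a nonlinear plant this optimization is usually nonconvex. Koopman MPC (Korda and Mezić, 2018) lifts the measured state through a dictionary of observables and predicts with a linear model, so the online problem is convex. Exact linear models require special structure in the plant (Shang et al., 2026; Heeg and Worthmann, 2026). A stability theory must therefore allow for prediction errors.

Shang et al. (2025, Theorem 4) proved local exponential stability of Koopman MPC when the closed-loop error is a small multiple of the state. They assume a lifting that is Lipschitz at the origin, and they leave state constraints open. Proportional errors in nonlinear predictors are treated by Kuntz and Rawlings (2026) and, with state constraints and horizon-dependent bounds, by Schimperna et al. (2025). Moldenhauer et al. (2026) obtain horizon-uniform bounds under cost controllability, without state or terminal constraints. Higuchi and Sato (2026) prove constraint satisfaction and exponential stability for a tube scheme based on a bilinear model and a contraction metric. For differentiable liftings, Abuduweili and Liu (2026) give local stability conditions through first-order matching at the equilibrium.

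These results leave a basic question open: *for which plants, and on which regions, can a small prediction error certify MPC with a linear Koopman model?* The theorem of Shang et al. (2025) applies only when the Jacobian linearization is stabilizable (Proposition 1). We strengthen that theorem so that it admits a converse.

Our results are the following.

- **Stability (Theorem 1).** We remove the regularity assumptions on the plant and the lifting, weaken the error bound, and include convex state constraints through a small tightening. The margin is explicit and independent of the horizon and the lifting. Theorem 4 of Shang et al. (2025) follows as a special case.
- **Converse (Theorem 2).** Every feedback that respects the input and tightened state constraints, and has a bounded, exponentially decaying cost-to-go, is the MPC law of a model that satisfies Theorem 1. The stage cost is not retuned. For $C^1$ plants with a stabilizable linearization, this covers every compact set that can be steered to the origin through the interior of the state constraints (Corollary 2).
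- **Dimension (Theorem 3).** For deadbeat feedbacks, the lifted dimension in the converse is worst-case optimal up to the factor $(1+m/n)/0.99$.

Section 2 sets up the problem and Section 3 treats the Koopman linear quadratic regulator (LQR). Section 4 contains the main results, Section 5 gives an example, and Section 6 concludes. Supporting proofs are in Appendix A.

## 2. Preliminaries and Problem Statement

The plant is
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X\subseteq\mathbb R^n,\quad u_t\in\mathcal U\subseteq\mathbb R^m, \tag{1}$$
with $f(0,0)=0$. No continuity of $f$ is assumed unless stated. The set $\mathcal X$ is closed and convex, $\mathcal U$ is compact and convex, and both contain the origin in their interior. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$.

### 2.1 Exponential stability

A closed loop is *locally exponentially stable* if $\|x_t\|\le c\lambda^t\|x_0\|$ for some $c\geq 1$, $\lambda\in(0,1)$ and all small $x_0$. We also use a regional notion that accounts for the inputs.

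**Definition 1 (Exponential regulation).** A feedback $\pi:\mathcal D\to\mathcal U$ *regulates (1) exponentially on* $\mathcal D$ if $\mathcal D$ is invariant for the closed loop, the cost-to-go $W(x_0)=\sum_{t\ge0}\ell(x_t,\pi(x_t))$ is bounded on $\mathcal D$, and there are $c\ge1$, $\lambda\in(0,1)$ with
$$W(x_t)\le c\lambda^tW(x_0)\qquad\text{for all }x_0\in\mathcal D,\ t\ge0. \tag{2}$$
It is *$M$-step deadbeat* if, in addition, $W(x_M)=0$ for all $x_0\in\mathcal D$.

Since $W(x_0)\ge\|x_0\|_Q^2$, condition (2) holds whenever $\|x_t\|+\|u_t\|$ is at most an exponentially decaying multiple of $\|x_0\|$. Since $W$ is nonincreasing along trajectories, it also holds whenever $W(x_M)\equiv0$, however irregular $\pi$ is.

### 2.2 Koopman MPC basics

A *Koopman model* consists of a dictionary $\Psi:\mathbb R^n\to\mathbb R^{n_z}$ and matrices $A,B,C$.

**Assumption 1.** We have $C\Psi(x)=x$ for all $x$, $(A,B)$ is stabilizable, and $(A,C)$ is observable.

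At the lifted state $z$, the controller with horizon $N\ge1$ solves the convex problem
$$\begin{aligned}V_N(z)=\min\ &\sum_{k=0}^{N-1}\ell(Cz_k,u_k)+V_{\rm f}(z_N)\\ \text{subject to }&z_0=z,\quad z_{k+1}=Az_k+Bu_k,\\ &u_k\in\mathcal U,\quad Cz_k\in\mathcal X_k\quad(0\le k<N),\qquad z_N\in\mathcal Z_{\rm f}.\end{aligned} \tag{3}$$
The ingredients $V_{\rm f}$, $\mathcal Z_{\rm f}$ and $\mathcal X_k$ are specified in Section 4.1. We set $V_N(z)=\infty$ if (3) is infeasible. Otherwise the minimizer is unique, and $\kappa(z)$ denotes its first input. The closed loop is $x^+=f(x,\kappa(\Psi(x)))$, and its prediction error is
$$e(x)=\Psi(x^+)-A\Psi(x)-B\kappa(\Psi(x)). \tag{4}$$

### 2.3 Problem statement

Theorem 4 of Shang et al. (2025) takes $\mathcal X=\mathbb R^n$, $f\in C^1$, a continuous $\Psi$, Assumption 1, and
$$\|\Psi(x)\|\le L_\psi\|x\|,\qquad\|e(x)\|\le L'\|x\|\qquad(\|x\|\le r). \tag{5}$$
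For $0<\rho\le\lambda_{\min}(Q)r^2$ and small enough $L'$, it gives local exponential stability with region of attraction $\{x:V_N(\Psi(x))<\rho\}$. The margin for $L'$ in its proof is $O(L_\psi^{-1}\|A^N\|^{-2})$. Its hypotheses also restrict the plant.

**Proposition 1.** *Suppose $f\in C^1$, $\|\Psi(x)\|=O(\|x\|)$ near the origin, and the Koopman MPC closed loop is locally exponentially stable. Then the linearization of (1) at the origin is stabilizable.*

This is a version of a classical obstruction (Zabczyk, 1989); see Appendix A.1. We seek a theorem free of these restrictions, and an exact description of its scope.

## 3. Infinite-horizon Koopman LQR

### 3.1 Dissipation inequalities

Let $P\succ0$ and $K$ be the Riccati solution and LQR gain for $(A,B,C^{\mathsf T}QC,R)$. Put $A_K=A+BK$, $H=R+B^{\mathsf T}PB$, and
$$\Pi=\sum_{k\ge0}(A_K^k)^{\mathsf T}PA_K^k.$$
Fix $\mu\ge1$ with $P\preceq\Pi\preceq\mu P$. This number is a time constant of the LQR loop. Note that $\|Cz\|_Q\le\|z\|_P$.

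**Lemma 1.** *For all $z$ and $u$, with $v=u-Kz$,*
$$\|Az+Bu\|_P^2=\|z\|_P^2-\ell(Cz,u)+\|v\|_H^2, \tag{6}$$
$$\|Az+Bu\|_\Pi^2\le\|z\|_\Pi^2-\tfrac12\|z\|_P^2+3\mu^2\|v\|_H^2. \tag{7}$$

The proof is in Appendix A.2. Inequality (7) gives a decrease in the whole lifted state, which will replace the Lipschitz assumption on $\Psi$.

### 3.2 Shift-register models

The converse uses a family of matrices that do not depend on the plant. Fix $M\ge1$ and $\varepsilon\in(0,1]$. Put $q=\lceil m/n\rceil$, $\nu=(q+1)M$, and
$$d_0=1,\qquad g_j=d_{j-1}/\varepsilon,\qquad d_j=d_{j-1}+g_j^2\qquad(1\le j\le q). \tag{8}$$

Use the normalized signals $y=Q^{1/2}x$ and $w=R^{1/2}u$. Assign each entry of $w$ to one entry of $y$, at most $q$ to each. An entry of $y$ with assigned inputs $w^1,\dots,w^{q'}$, where $0\le q'\le q$, receives a *register* $(\alpha_0,\dots,\alpha_{(q'+1)M-1})$. The register has output $\alpha_0$ and dynamics
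$$\alpha_s^+=\alpha_{s+1}-\sum_{j=1}^{q'}g_jw^j\,\mathbf 1\{s=jM-1\}, \tag{9}$$
where entries beyond its end are zero. The direct sum of the $n$ registers defines $(A,B,C)$, with $n_z=(n+m)M$.

**Lemma 2.** *This system is stabilizable and observable. In each register, for $s<(q'+1)M$ and $j=\lfloor s/M\rfloor$, the LQR trajectory from $\alpha$ has*
$$\text{output }\ \alpha_s/d_j\ \text{ at time }s,\qquad w^i_{s-iM}=g_i\alpha_s/d_j\quad(1\le i\le j). \tag{10}$$
*All other outputs and inputs vanish. The matrix $A_K$ is the shift in which the entry passing from position $jM$ to $jM-1$ is multiplied by $d_{j-1}/d_j$. In particular, $\|A\|,\|A_K\|\le1$, $A^\nu=A_K^\nu=0$, and $C^{\mathsf T}QC+K^{\mathsf T}RK\preceq I$.*

The proof is in Appendix A.3.

## 4. Stabilizing Koopman MPC

### 4.1 Design of the terminal ingredients

The terminal cost and set follow Shang et al. (2025). Fix a tightening level $\sigma\in(0,\frac12]$.

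- **Terminal cost.** Choose $\hat Q\succ0$ with $\hat Q\succeq C^{\mathsf T}QC+K^{\mathsf T}RK$, and solve $A_K^{\mathsf T}\hat PA_K-\hat P+\hat Q=0$. Write $|z|=\|z\|_{\hat P}$, use the same symbol for the induced matrix norm, and set $V_{\rm f}(z)=|z|^2$. Fix $\theta\in(0,1)$ and $\chi\ge1$ with $|A_K|\le\theta$ and $P\preceq\hat P\preceq\chi P$.
- **Terminal set.** Let $\mathcal Z_{\rm f}=\{z:|z|^2\le\tau\}$, where $\tau>0$ satisfies
$$\{u:\|u\|_R^2\le\tau\}\subseteq\mathcal U,\qquad\{x:\|x\|_Q^2\le\tau\}\subseteq(1-\sigma)\mathcal X. \tag{11}$$
The first inclusion is the one needed in the proof of Shang et al. (2025, Proposition 1).
- **State constraints.** Let $\mathcal X_k=(1-\sigma+\sigma\theta^k)\mathcal X$. This geometric tightening follows Köhler et al. (2018).

If $\mathcal X=\mathbb R^n$, nothing is tightened and (3) is the controller of Shang et al. (2025). In all cases $|A_Kz|^2+\ell(Cz,Kz)\le|z|^2$. Hence $u=Kz$ keeps $\mathcal Z_{\rm f}$ invariant and satisfies every constraint there.

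For a level $\rho>0$, define
$$\bar\gamma=\chi\max\{1,\rho/\tau\},\qquad T=\lceil24\mu^2\bar\gamma\rceil,\qquad G=\frac{\max_{0\le k\le T}\theta^{-k}|A^k|}{1-\theta}\ge1. \tag{12}$$
None of these constants depends on $N$, $\Psi$ or $f$.

**Proposition 2 (Bounds on the value function).** *We have $V_N(z)\ge\|z\|_P^2$ everywhere and $V_N(z)\le|z|^2$ on $\mathcal Z_{\rm f}$. If $V_N(z)<\rho$, then $V_N(z)\le\bar\gamma\|z\|_P^2$.*

**Lemma 3 (One-step feasibility).** *Let $V_N(z)<\rho$, $u=\kappa(z)$, and $G|e|\le\sigma\sqrt\tau$. Then (3) is feasible at $Az+Bu+e$, and*
$$\sqrt{V_N(Az+Bu+e)}\le\sqrt{V_N(z)-\ell(Cz,u)}+G|e|.$$

Both are proved in Appendix A.4. The candidate in Lemma 3 lets the error evolve freely for $T$ steps. By then the optimal inputs have slack, and the gain $K$ can reject the error.

### 4.2 Exponential stability of stabilizing Koopman MPC

Let $\mathcal O\subseteq\mathbb R^n$ be an operating domain, and put $\mathcal S=\{x\in\mathcal O:V_N(\Psi(x))<\rho\}$. The default is $\mathcal O=\mathbb R^n$; only Proposition 3 needs another choice. Fix $\gamma\in[1,\bar\gamma]$ with
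$$V_N(\Psi(x))\le\gamma\|\Psi(x)\|_P^2\qquad(x\in\mathcal S).$$
By Proposition 2, the choice $\gamma=\bar\gamma$ is always valid.

**Assumption 2.** Every $x\in\mathcal S$ satisfies $x^+\in\mathcal O$ and $|e(x)|\le L\|\Psi(x)\|_P$.

Since $\|\Psi(x)\|_P\ge\|x\|_Q$, this error bound is weaker than the one in (5), up to a fixed change of norm. Our margin is
$$\delta=\frac1G\min\left\{\sigma\sqrt{\frac\tau\rho},\ \frac1{84\mu^2\sqrt\gamma}\right\}. \tag{13}$$

The value function need not decrease under Assumption 2. We use instead
$$Y(z)=\|z\|_\Pi^2+3\mu^2\big(V_N(z)-\|z\|_P^2\big),\qquad V_N\le Y\le3\mu^2V_N.$$
This combines two known devices: the cost in excess of LQR (Chisci et al., 2001) and an added storage function (Grimm et al., 2005).

**Lemma 4 (Descent).** *Suppose Assumptions 1 and 2 hold with $L\le\delta$, and put $\omega=L/(28\mu^2\delta)$. For $x\in\mathcal S$, write $z=\Psi(x)$, $z^+=\Psi(x^+)$, $u=\kappa(z)$, $v=u-Kz$ and $p=\|z\|_P$. Then (3) is feasible at $z^+$, and*
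$$V_N(z^+)\le V_N(z)-\ell(x,u)+\omega p^2, \tag{14a}$$
$$\|z^+\|_P^2\ge p^2-\ell(x,u)+\|v\|_H^2-\omega p^2, \tag{14b}$$
$$\|z^+\|_\Pi^2\le\|z\|_\Pi^2-\tfrac12p^2+3\mu^2\|v\|_H^2+\mu\omega p^2, \tag{14c}$$
$$Y(z^+)\le Y(z)-\tfrac14p^2. \tag{14d}$$

The proof is in Appendix A.5.

**Theorem 1.** *Let $N\ge1$, and suppose Assumptions 1 and 2 hold with $L\le\delta$. Put*
$$\iota=\frac L{2\delta},\qquad\lambda_*=1-\frac1{12\mu^2\gamma},\qquad\mathcal S_0=\{x\in\mathcal O:(1+\iota)V_N(\Psi(x))<\rho\}.$$
*For closed-loop trajectories starting in $\mathcal S_0$:*

1. *Problem (3) is feasible at all times, with $x_t\in\mathcal X$ and $u_t\in\mathcal U$.*
2. *We have $\ell(x_t,u_t)\le3\mu^2\gamma\lambda_*^t\|\Psi(x_0)\|_P^2$, and the closed-loop cost satisfies*
$$\frac{\|\Psi(x_0)\|_P^2}{1+\iota}\le W(x_0)\le(1+\iota)V_N(\Psi(x_0)).$$
3. *The MPC law regulates (1) exponentially on the union of these trajectories.*

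*If $0\in\operatorname{int}\mathcal O$ and $\Psi$ is continuous at the origin with $\Psi(0)=0$, the origin is asymptotically stable. If moreover $\|\Psi(x)\|=O(\|x\|)$ near the origin, it is locally exponentially stable.*

*If $(L/\delta)\|\Psi(x)\|_P^2\le\|x\|_Q^2$ on $\mathcal S$, then $\mathcal S$ is invariant and items 1–3 hold with $\mathcal S$ in place of $\mathcal S_0$.*

**Proof.** Write $V_t,Y_t,p_t,v_t,\ell_t$ for the values along a trajectory.

*Feasibility.* Suppose $x_0,\dots,x_{t-1}\in\mathcal S$. Then $x_t\in\mathcal O$, and (3) is feasible at $\Psi(x_t)$. By (14d), $\sum_{s<t}p_s^2\le4Y_0\le12\mu^2V_0$. Since $12\mu^2\omega\le\iota$, summing (14a) gives
$$V_t+\sum_{s<t}\ell_s\le(1+\iota)V_0. \tag{15}$$
For $x_0\in\mathcal S_0$ this yields $x_t\in\mathcal S$. Induction proves item 1, because $\mathcal X_0=\mathcal X$. The estimates below hold for every trajectory that stays in $\mathcal S$.

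*Decay.* We have $p_t^2\ge Y_t/(3\mu^2\gamma)$, so (14d) gives $Y_{t+1}\le\lambda_*Y_t$. Therefore
$$\ell_t\le V_t\le3\mu^2\gamma\lambda_*^tp_0^2. \tag{16}$$
The upper bound on $W$ follows from (15).

*Lower bound on the cost.* Let $\Sigma=\sum_tp_t^2$, which is finite. Summing (14b) gives
$$p_0^2+\sum_t\|v_t\|_H^2\le W(x_0)+\omega\Sigma.$$
Summing (14c) and inserting this gives $\frac12\Sigma\le3\mu^2W(x_0)+4\mu^2\omega\Sigma$. As $4\mu^2\omega\le\frac17$, we obtain
$$\sum_tp_t^2\le12\mu^2W(x_0). \tag{17}$$
Hence $p_0^2\le(1+\iota)W(x_0)$, which completes item 2.

*Regulation.* Since $\iota\le\frac12$, we have $W\le\frac32\rho$ along these trajectories, and
$$W(x_t)\le\tfrac32V_t\le\tfrac92\mu^2\gamma\lambda_*^tp_0^2\le7\mu^2\gamma\lambda_*^tW(x_0).$$
The same holds from any later starting time. This proves item 3.

*Remaining claims.* Under the continuity assumption, $\mathcal S_0$ is a neighborhood of the origin by Proposition 2. Both stability claims then follow from (16). Under the last condition of the theorem, $\omega p^2\le\ell(x,u)$ on $\mathcal S$, so (14a) makes $\mathcal S$ invariant. ∎

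**Remark 1 (Recovering the earlier theorem).** Under (5) with $\rho\le\lambda_{\min}(Q)r^2$, the set $\mathcal S$ lies in the ball of radius $r$. Assumption 2 then holds with $L=L'\sqrt{\lambda_{\max}(\hat P)/\lambda_{\min}(Q)}$. The last condition of Theorem 1 holds once $L'$ is small enough. With $\gamma=\bar\gamma$, this gives Theorem 4 of Shang et al. (2025) with a margin independent of $N$. For local exponential stability and attraction of $\mathcal S_0$, the margin is also independent of $L_\psi$. It does depend on $\rho$, exponentially so when $A$ has an eigenvalue outside the closed unit disk.

### 4.3 A converse theorem

Call a design *certified* if Assumptions 1 and 2 hold with $L\le\delta$, and call $\mathcal S_0$ its *certified region*. Item 3 of Theorem 1 gives a necessary condition for a region to be certified. We now show that, up to the tightening, it is sufficient.

**Theorem 2.** *Fix $Q,R,\mathcal U,\mathcal X$, and $\sigma,\tau$ as in Section 4.1. Let $\pi$ regulate (1) exponentially on $\mathcal D\subseteq(1-\sigma)\mathcal X$, with constants $c,\lambda$ and with $W\le\bar W$ for some $\bar W>0$. Put $\rho=4\bar W$ and $c_0=\frac14\min\{\sigma\sqrt{\tau/\rho},\frac1{84}\}$.*

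*For every $\zeta\in(0,1]$, there are an integer $M$ and a Koopman model with $n_z=(n+m)M$ such that, for all $N\ge(\lceil m/n\rceil+1)M$:*

1. *The design with $\hat Q=I$, $\mathcal O=\mathbb R^n$ and $\gamma=1$ is certified, with $L\le\zeta\delta$.*
2. *We have $\mathcal S_0=\mathcal S=\mathcal D$, and $\kappa(\Psi(x))=\pi(x)$ on $\mathcal D$.*

*If $\pi$ is $M$-step deadbeat with $M\geq1$, that $M$ works for every $\zeta$. For general $\pi$ and $m\le n$, one can take*
$$M=O\Big(\frac1{1-\lambda}\log\frac{c}{\zeta c_0(1-\lambda)}\Big),$$
*with an absolute implied constant.*

The dictionary records the next $M$ states and inputs under $\pi$. The difficulty is that the model must both predict these signals and make them optimal for the given cost. This forces large gains in our construction, and the margin must not deteriorate with them.

**Proof.** Take the matrices of Section 3.2 with $\varepsilon=\zeta c_0/(2\nu^4)$. Then $\varepsilon^2\bar W<\tau$. In the deadbeat case, keep the given $M$. Otherwise choose $M$ so large that
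$$8c\,g_q^2\lambda^M\le\varepsilon^2. \tag{18}$$
This is possible because $g_q$ is a polynomial in $1/\varepsilon$, and hence in $M$. For $m\le n$, we have $g_q=1/\varepsilon$ and $\nu=2M$. Condition (18) then reads $8c\lambda^M\le(\zeta c_0/2)^4(2M)^{-16}$, which gives the stated size of $M$.

*Step 1: the margin.* Lemma 2 allows $\hat Q=I$ and gives $I\preceq\hat P\preceq\nu I$. We may therefore take $\theta^2=1-1/\nu$, so $1-\theta\ge1/(2\nu)$. For $k<\nu$ we have $|A^k|\le\sqrt\nu$ and $\theta^{-k}<2$, while $A^\nu=0$. Thus $G\le4\nu^{3/2}$, whatever $T$ is. Since $A_K^{\mathsf T}PA_K\preceq P$ and $A_K^\nu=0$, we may take $\mu=\nu$. With $\gamma=1$, which Step 3 justifies, we get
$$\delta\ge c_0\nu^{-7/2}. \tag{19}$$
This bound does not involve the gains $g_j$.

*Step 2: the dictionary.* For $x\in\mathcal D$, let $(y_t,w_t)$ be the normalized trajectory of (1) under $\pi$, with stage costs $\ell_t$. In each register, write $y_t$ for the corresponding entry and set
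$$\alpha_t=y_t,\qquad\alpha_{jM+t}=\frac{d_j}{g_j}w_t^j\qquad(0\le t<M,\ 1\le j\le q'). \tag{20}$$
This defines $\Psi(x)$, and $C\Psi(x)=x$. For $x\notin\mathcal D$, let $\Psi(x)$ be any $z$ with $Cz=x$ and $\|z\|_P^2\ge\rho$. Such a $z$ exists because $n_z>n$. Proposition 2 then gives $\mathcal S\subseteq\mathcal D$.

*Step 3: the MPC law.* Let $x\in\mathcal D$ and $W_M=\sum_{t<M}\ell_t$. By (10), the LQR trajectory from $\Psi(x)$ equals $(y_t,w_t)$ for $t<M$. At times $M$ and later, the entry $\alpha_{jM+t}$ produces the output $w_t^j/g_j$ and the inputs $g_iw_t^j/g_j$ for $i<j$. Their cost is
$$\frac{d_{j-1}}{g_j^2}(w_t^j)^2\le\varepsilon^2(w_t^j)^2.$$
Consequently,
$$W_M\le\|\Psi(x)\|_P^2\le(1+\varepsilon^2)W_M. \tag{21}$$

The first $M$ steps satisfy the constraints of (3), by the hypothesis on $\pi$. The later steps cost less than $\tau$ in total, so they satisfy the constraints by (11). The terminal state is zero because $N\ge\nu$. The LQR trajectory is therefore feasible and attains the lower bound of Proposition 2. It follows that
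$$V_N(\Psi(x))=\|\Psi(x)\|_P^2\le2\bar W,\qquad\kappa(\Psi(x))=K\Psi(x)=\pi(x).$$
In particular, $\mathcal S=\mathcal D$ and $\gamma=1$ is valid.

*Step 4: the error.* The vectors $\Psi(x^+)$ and $A_K\Psi(x)$ agree except at positions $jM-1$, $1\le j\le q'+1$. At those positions:

- $A_K\Psi(x)$ equals $\varepsilon w_0^j$ for $j\le q'$, and zero for $j=q'+1$;
- $\Psi(x^+)$ equals $y_M$ for $j=1$, and $(d_{j-1}/g_{j-1})w_M^{j-1}$ for $j\ge2$.

Since $1\le d_j/g_j=\varepsilon+g_j\le2g_q$, we obtain
$$\|e(x)\|\le\varepsilon\sqrt{\ell_0}+2g_q\sqrt{\ell_M}.$$
In the deadbeat case, $\ell_M=0$. Otherwise (18) gives $c\lambda^M\le\frac12$, so $W(x)\le2W_M$ and $\ell_M\le W(x_M)\le2c\lambda^MW_M$. In both cases $\|e(x)\|\le2\varepsilon\sqrt{W_M}$. By (19) and (21),
$$|e(x)|\le2\varepsilon\sqrt\nu\,\|\Psi(x)\|_P\le\zeta\delta\,\|\Psi(x)\|_P.$$
Finally, $(1+\iota)V_N(\Psi(x))\le3\bar W<\rho$ on $\mathcal D$, so $\mathcal S_0=\mathcal D$. ∎

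Theorems 1 and 2 together give the following characterization.

**Corollary 1.** *Let $\mathcal X=\mathbb R^n$. A set $\Omega$ lies in the certified region of some finite-dimensional design if and only if some feedback regulates (1) exponentially on a set $\mathcal D\supseteq\Omega$. For general $\mathcal X$, the condition is necessary with $\mathcal D\subseteq\mathcal X$, and sufficient with $\mathcal D\subseteq(1-\sigma)\mathcal X$ for some $\sigma\in(0,\frac12]$.*

The feedback can be obtained from open-loop controllability.

**Corollary 2 (Semi-global guarantees).**

1. *Suppose every point of $\Omega$ can be steered to the origin in at most $M\geq1$ steps, with inputs in $\mathcal U$, states in $(1-\sigma)\mathcal X$, and uniformly bounded cost. Then $\Omega$ lies in the certified region of a design with $n_z=(n+m)M$.*
2. *Suppose $f\in C^1$ has a stabilizable linearization. Let $\Omega$ be compact, and suppose each of its points can be driven asymptotically to the origin with inputs in $\mathcal U$ and states in $\operatorname{int}\mathcal X$. For every small enough $\sigma$, there is a certified, locally exponentially stable design with $\Omega\subseteq\mathcal S_0$. On $\Omega$, its closed-loop cost equals the optimal infinite-horizon cost of (1) under the constraints $\mathcal U$ and $(1-\sigma)\mathcal X$.*

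The dictionary in Theorem 2 may be discontinuous. For smooth feedbacks, it can be made polynomial.

**Proposition 3 (Polynomial dictionaries).** *In Theorem 2, suppose also that $f$ and $\pi$ are globally defined and $C^1$, and that $\mathcal D$ is nonempty and compact. Suppose every $x\in\mathcal D$ satisfies $x\in\operatorname{int}((1-\sigma)\mathcal X)$, $\pi(x)\in\operatorname{int}\mathcal U$ and $f(x,\pi(x))\in\operatorname{int}\mathcal D$. Then there is a certified, locally exponentially stable design with polynomial $\Psi$, $L\le\zeta\delta$ and $\mathcal S_0=\mathcal O=\mathcal D$.*

The growth of the dimension with $M$ cannot be avoided.

**Theorem 3.** *For all $n,m\ge1$ and $M\ge2$, there is a $C^\infty$ plant whose optimal feedback $\pi$ is $M$-step deadbeat on a neighborhood $\mathcal D\subseteq\frac12\mathcal X$ of the origin, with the following property. Every certified design with $\mathcal D\subseteq\mathcal S_0$ and $\kappa\circ\Psi=\pi$ on $\mathcal D$ has $n_z\ge0.99\,nM$.*

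These three results are proved in Appendices A.6–A.8.

**Remark 2 (Comparison with existing results).** Schimperna et al. (2025) bound the propagated error by powers of a Lipschitz constant, and their estimates deteriorate with $N$. Our tightening never exceeds $\sigma$, and our margin is uniform in $N$. The uniform bounds of Moldenhauer et al. (2026) require an optimal model cost of order $\|x\|^2$. Theorem 1 does not, and it allows state and terminal constraints. Both works cover nonlinear predictors, which we do not.

The coordinates (20) are related to delay embeddings (Arbabi and Mezić, 2017). Making a prescribed feedback optimal is the theme of inverse optimal control (Kalman, 1964; Baes et al., 2008). Yi and Manchester (2024) give converse results that link Koopman embeddings to contraction. To our knowledge, no earlier result shows that the small-error hypothesis of linear Koopman MPC can be met for every exponentially regulating feedback. There is no conflict with the known obstructions to exact linear embeddings. Those concern all inputs, whereas (4), as in Shang et al. (2025), concerns only the applied input.

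## 5. An Example

Consider $x^+=2x+u^3$ with $\mathcal U=[-1,1]$, $\mathcal X=\mathbb R$ and $Q=R=1$. Its linearization is $x^+=2x$. By Proposition 1, no Koopman model satisfies the hypotheses of Shang et al. (2025, Theorem 4).

Let $\pi(x)=-(2x)^{1/3}$. The construction with $M=1$ gives
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}-1/\varepsilon\\0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad\Psi(x)=\begin{bmatrix}x\\(\varepsilon+\varepsilon^{-1})\pi(x)\end{bmatrix}.$$
We use this continuous, non-Lipschitz dictionary on all of $\mathbb R$. Take $\hat Q=I$, $\rho=\tau=1$, $\sigma=\frac12$ and $N\ge2$.

Here $\|\Psi(x)\|_P^2=x^2+(1+\varepsilon^2)\pi(x)^2$, so $\pi(x)\in\mathcal U$ on $\mathcal S$. The LQR trajectory is thus feasible, $\gamma=1$, and $\kappa(\Psi(x))=\pi(x)$. The error is $e(x)=(-\varepsilon\pi(x),0)$, so $L=\sqrt2\,\varepsilon$ is valid. By (19), $\delta\ge2^{-7/2}/336>2.6\cdot10^{-4}$. Hence $\varepsilon=10^{-4}$ gives a certified design for every $N\ge2$.

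The states that can be driven to the origin form the interval $(-1,1)$. On each compact subinterval, saturating $\pi$ reaches the origin in a bounded number of steps. By Corollary 2, each such subinterval lies in a certified region.

## 6. Conclusions

We proved exponential convergence of Koopman MPC under a closed-loop error bound, with slightly tightened state constraints and a margin independent of the horizon and the lifting. Up to the tightening, a region can be certified exactly when the plant can be regulated exponentially from it.

The constants in (13) are conservative. The converse uses the trajectories of a regulating feedback, and its matrix $B$ does not describe the plant's response to other inputs. Finding certified models directly from open-loop data remains open.

## References

- A. Abuduweili and C. Liu (2026). Making Koopman control guarantees hold on robots. arXiv:2611.20402.
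- H. Arbabi and I. Mezić (2017). Ergodic theory, dynamic mode decomposition, and computation of spectral properties of the Koopman operator. *SIAM J. Appl. Dyn. Syst.* 16.
- M. Baes, M. Diehl and I. Necoara (2008). Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Trans. Autom. Control* 53.
- L. Chisci, J. A. Rossiter and G. Zappa (2001). Systems with persistent disturbances: predictive control with restricted constraints. *Automatica* 37.
- G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel (2005). Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Autom. Control* 50.
- J. Heeg and K. Worthmann (2026). Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290.
- Y. Higuchi and K. Sato (2026). Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds. arXiv:2609.34844.
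- R. E. Kalman (1964). When is a linear control system optimal? *J. Basic Eng.* 86.
- J. Köhler, M. A. Müller and F. Allgöwer (2018). A novel constraint tightening approach for nonlinear robust model predictive control. *American Control Conference*.
- M. Korda and I. Mezić (2018). Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica* 93.
- S. J. Kuntz and J. B. Rawlings (2026). Beyond inherent robustness: strong stability of MPC despite plant-model mismatch. *IEEE Trans. Autom. Control* 71.
- R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić and M. Granzotto (2026). Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521.
- J. B. Rawlings, D. Q. Mayne and M. Diehl (2017). *Model Predictive Control: Theory, Computation, and Design*. Nob Hill.
- I. Schimperna, L. Bold, J. Köhler, K. Worthmann and L. Magni (2025). Stability of data-driven Koopman MPC with terminal conditions. arXiv:2511.21248.
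- X. Shang, J. Cortés and Y. Zheng (2025). On the exponential stability of Koopman model predictive control. arXiv:2511.02008.
- X. Shang, M. Haseli, J. Cortés and Y. Zheng (2026). On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537.
- B. Yi and I. R. Manchester (2024). On the equivalence of contraction and Koopman approaches for nonlinear stability and control. *IEEE Trans. Autom. Control* 69.
- J. Zabczyk (1989). Some comments on stabilizability. *Appl. Math. Optim.* 19.

## Appendix A. Technical proofs

### A.1 Proof of Proposition 1

Near the origin, Proposition 2 gives $\|\kappa(\Psi(x))\|_R\le|\Psi(x)|=O(\|x\|)$. Hence $\|x_t\|+\|u_t\|\le c'\lambda^t\|x_0\|$ for small $x_0$.

Fix $a\in\mathbb R^n$ and start at $x_0=sa$, with $s\downarrow0$. The rescaled signals $(x_t,u_t)/s$ are bounded by $c'\lambda^t\|a\|$. Along a diagonal subsequence they converge for every $t$. Since $f$ is differentiable at the origin, the limit is a trajectory of the linearization that starts at $a$ and tends to zero. As $a$ is arbitrary, the linearization is stabilizable. ∎

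### A.2 Proof of Lemma 1

Identity (6) is completion of squares in the Riccati equation. For (7), note that
$$\|A_Kz\|_\Pi^2=\|z\|_\Pi^2-\|z\|_P^2\le\mu\|z\|_P^2,\qquad\|Bv\|_\Pi^2\le\mu\|v\|_H^2.$$
Young's inequality gives
$$\begin{aligned}\|A_Kz+Bv\|_\Pi^2&\le\Big(1+\frac1{2\mu}\Big)\|A_Kz\|_\Pi^2+(1+2\mu)\|Bv\|_\Pi^2\\&\le\|z\|_\Pi^2-\tfrac12\|z\|_P^2+3\mu^2\|v\|_H^2.\qquad∎\end{aligned}$$

### A.3 Proof of Lemma 2

The matrix $A$ is a direct sum of nilpotent shifts, so $(A,B)$ is stabilizable. With zero input, each register outputs its entries in order, so $(A,C)$ is observable.

By (9), the output of a register at time $s$ is $\alpha_s-\sum_{i\le j}g_iw^i_{s-iM}$, where $j=\min\{q',\lfloor s/M\rfloor\}$. Each input variable occurs in exactly one output. The infinite-horizon problem therefore splits into the independent problems
$$\min_{b_1,\dots,b_j}\Big(\alpha_s-\sum_{i\le j}g_ib_i\Big)^2+\sum_{i\le j}b_i^2.$$
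Since $d_j=1+\sum_{i\le j}g_i^2$, the minimizer is $b_i=g_i\alpha_s/d_j$, with residual $\alpha_s/d_j$. This proves (10).

At time zero, (10) gives $w^j=g_j\alpha_{jM}/d_j$. Substituting in (9) and using $1-g_j^2/d_j=d_{j-1}/d_j$ yields the stated $A_K$. Finally, the register's contribution to $\ell(Cz,Kz)$ is $\alpha_0^2+\sum_j(g_j/d_j)^2\alpha_{jM}^2\le\|\alpha\|^2$. ∎

### A.4 Proofs of Proposition 2 and Lemma 3

Let $J$ be the objective of (3), evaluated on any trajectory of the linear model, and let $v_k=u_k-Kz_k$. Summing (6) and using $\hat P\succeq P$ gives
$$J\ge\|z_0\|_P^2+\sum_{k<N}\|v_k\|_H^2. \tag{22}$$

**Proposition 2.** The lower bound follows from (22). On $\mathcal Z_{\rm f}$, the inputs $u_k=Kz_k$ are feasible and cost at most $|z|^2$. Outside $\mathcal Z_{\rm f}$, the inequality $V_N(z)<\rho$ implies $V_N(z)\le(\rho/\tau)|z|^2$. The last claim follows from $|z|^2\le\chi\|z\|_P^2$. ∎

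**Lemma 3.** Let $(z_k,u_k)$ be the optimal trajectory from $z$.

*Slack in the tail.* Summing (7) and using (22) gives
$$\sum_{k<N}|z_k|^2\le6\chi\mu^2V_N(z)<6\chi\mu^2\rho\le T\tau/4.$$
If $N>T$, some $j<T$ therefore has $|z_j|^2\le\tau/4$. Replacing the tail from time $j$ by the terminal controller is feasible, so the optimal tail costs at most $\tau/4$. Thus
$$\|u_k\|_R\le\tfrac12\sqrt\tau\quad(T\le k<N),\qquad\|Kz_N\|_R\le|z_N|\le\tfrac12\sqrt\tau. \tag{23}$$

*The candidate.* Put $u_N=Kz_N$ and $z_{N+1}=A_Kz_N$. The shifted trajectory $(z_{k+1},u_{k+1})$ costs at most $V_N(z)-\ell(Cz,u)$. Add to it the model trajectory $(h_k,b_k)$ defined by
$$h_0=e,\qquad b_k=0\ \ (k<T),\qquad b_k=Kh_k\ \ (k\ge T).$$
By (12) and $|A_K|\le\theta$, for all $k$,
$$|h_k|\le G(1-\theta)\theta^k|e|\le\sigma(1-\theta)\theta^k\sqrt\tau. \tag{24}$$

*Input constraints.* For $k<T$, the input $u_{k+1}\in\mathcal U$ is unchanged. For $T\le k<N$, (23) and (24) give $\|u_{k+1}+b_k\|_R\le\sqrt\tau$, so (11) applies.

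*State constraints.* We have $Cz_{k+1}\in\mathcal X_{k+1}$ for $k<N$; for $k=N-1$ this follows from (11). By (11) and (24), $Ch_k\in\sigma(1-\theta)\theta^k\mathcal X$. Convexity gives $C(z_{k+1}+h_k)\in\mathcal X_k$.

*Terminal constraint.* We have $|z_{N+1}+h_N|\le\theta\sqrt\tau+(1-\theta)\sqrt\tau=\sqrt\tau$.

*Cost.* The function $\sqrt J$ is a seminorm on model trajectories. Since $\ell(Ch_k,b_k)\le|h_k|^2$, its value on $(h_k,b_k)$ is at most $\sum_k|h_k|\le G|e|$. The triangle inequality completes the proof. ∎

### A.5 Proof of Lemma 4

Let $\bar z=Az+Bu$ and $e=e(x)$, so that $z^+=\bar z+e$. We have $p^2\le V_N(z)<\rho$ and $|e|\le Lp$. By (13),
$$G|e|\le\sigma\sqrt\tau,\qquad GL\le1,\qquad3G\sqrt\gamma\,L\le\omega.$$
Lemma 3 therefore gives feasibility and
$$V_N(z^+)\le V_N(z)-\ell(x,u)+(2G\sqrt\gamma\,L+G^2L^2)p^2,$$
which implies (14a).

Lemma 3 with zero error gives $\|\bar z\|_P^2\le V_N(\bar z)\le\gamma p^2$. Since $\|e\|_P\le|e|$ and $G\geq1$,
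$$2\|\bar z\|_P\|e\|_P+\|e\|_P^2\le\omega p^2.$$
The same expression in the $\Pi$-norm is at most $\mu\omega p^2$. Combining these bounds with (6) and (7) gives (14b) and (14c).

When (14a)–(14c) are inserted in the definition of $Y$, the terms $\ell(x,u)$ and $\|v\|_H^2$ cancel. What remains is
$$Y(z^+)-Y(z)\le-\tfrac12p^2+(\mu+6\mu^2)\omega p^2\le-\tfrac14p^2.\qquad∎$$

### A.6 Proof of Corollary 2

*Item 1.* Let $b>0$ bound the costs. Let $\mathcal D\supseteq\Omega$ consist of all states that can be steered to zero in at most $M$ steps, within the stated constraints and with cost at most $b$. Set $\pi(0)=0$. For $x\ne0$, let $\pi(x)$ be the first input of a shortest such sequence. The successor lies in $\mathcal D$ and has a strictly shorter sequence. Thus $\pi$ is $M$-step deadbeat with $W\le Mb$, and Theorem 2 applies.

*Item 2.* Let $W^*$ be the optimal cost under the constraints $\mathcal U$ and $(1-\sigma)\mathcal X$. A stabilizing gain for the linearization gives an open ball $\mathcal B$ about the origin on which $W^*(x)\le c_1\|x\|_Q^2$, uniformly in $\sigma\le\frac12$.

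Each point of $\Omega$ reaches $\mathcal B$ in finitely many steps inside $\operatorname{int}\mathcal X$. By continuity, the same inputs take a neighborhood of that point to $\mathcal B$, with bounded cost and inside $(1-\sigma)\mathcal X$ for all small $\sigma$. By compactness, $W^*\le\bar W$ on $\Omega$ for some $\bar W>0$ and all small $\sigma$.

Put $\mathcal D=\{W^*\le\bar W\}$, which is a neighborhood of the origin. On $\mathcal D$ we have $W^*(x)\le c_2\|x\|_Q^2$ for some $c_2>1$. An optimal input sequence exists, because the admissible sequences form a compact set in the product topology and the cost is lower semicontinuous. Let $\pi(x)$ be its first input. Bellman's principle gives
$$W^*(f(x,\pi(x)))=W^*(x)-\ell(x,\pi(x))\le(1-1/c_2)W^*(x).$$
Hence $\pi$ regulates (1) exponentially on $\mathcal D$ with $W=W^*$, and Theorem 2 applies. By (21), $\|\Psi(x)\|_P^2\le2c_2\|x\|_Q^2$ on $\mathcal D$. Theorem 1 then gives local exponential stability. ∎

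### A.7 Proof of Proposition 3

States and inputs tend to zero under $\pi$. Compactness and continuity give $0\in\mathcal D$ and $\pi(0)=0$, so $0=f(0,0)\in\operatorname{int}\mathcal D$.

Apply Theorem 2 with $\zeta/2$ and keep its matrices fixed. Formula (20) defines a $C^1$ map $\Psi$ on all of $\mathbb R^n$, with $\Psi(0)=0$. By Weierstrass approximation in $C^1$, for every $\eta>0$ there is a polynomial map $\Psi'$ with $C\Psi'(x)=x$ and $\|\Psi'(x)-\Psi(x)\|\le\eta\|x\|$ on a ball containing $\mathcal D$.

The LQR trajectories from $\Psi(\mathcal D)$ satisfy the constraints with uniform slack, and all LQR trajectories vanish after $\nu$ steps. For small $\eta$, those from $\Psi'(\mathcal D)$ are therefore feasible too. So $\kappa(\Psi'(x))=K\Psi'(x)$ on $\mathcal D$, and $\gamma=1$ and $\delta$ are unchanged.

The input and the successor change by $O(\eta)\|x\|$, uniformly on $\mathcal D$. Hence the successor remains in $\mathcal D$, and the error changes by $O(\eta)\|x\|$. Since $\|x\|_Q\le\|\Psi'(x)\|_P$, Assumption 2 holds with $\mathcal O=\mathcal D$ and $L\le\zeta\delta/2+O(\eta)$. Also $V_N(\Psi'(x))\le2\bar W+O(\eta)$. For small $\eta$ we obtain $L\le\zeta\delta$ and $\mathcal S_0=\mathcal D$. Theorem 1 gives local exponential stability. ∎

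### A.8 Proof of Theorem 3

*The plant.* Choose $b>0$ so that $\mathcal D=Q^{-1/2}[-b,b]^n\subseteq\frac12\mathcal X$, and $\eta>0$ with $M^3\eta^2\le10^{-4}b^2$. Let $\varphi:\mathbb R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\varphi(0)=1$. Define
$$\phi(s)=-b\,\varphi(s/\eta-1)+\sum_{j=2}^{M-1}(j-1)\eta\,\varphi(s/\eta-j).$$
The plant applies $\phi$ to each entry of $y=Q^{1/2}x$ and does not depend on $u$. Its optimal feedback is $\pi=0$.

For $j\ge2$, the support of the $j$th bump is mapped into $[0,(j-1)\eta]$. The support of the first is mapped into $[-b,0]$, and all other points are mapped to zero. Hence $\mathcal D$ is invariant, and every trajectory reaches zero within $M$ steps.

For each entry $i\le n$ and each $0\le j<M$, consider the trajectory whose only nonzero entry is the $i$th. It starts at $j\eta$ if $j\ge1$, and at $-b$ if $j=0$. It equals $-b$ at time $j$, and its other values have total squared norm at most $10^{-4}b^2$. Its cost thus satisfies $W\le1.0001\,b^2$.

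*The model must predict these trajectories.* Consider a certified design as in the statement, and one of these trajectories. By item 2 of Theorem 1 and (17),
$$(j+1)b^2\le\sum_tW(x_t)\le\tfrac32\gamma\sum_tp_t^2\le18\mu^2\gamma W\le\tfrac34TW.$$
Hence $j<T$.

Since $u_t=0$, the lifted states satisfy $z_t-A^tz_0=\sum_{s<t}A^{t-1-s}e(x_s)$. By (12), Young's convolution inequality, (17) and (13),
$$\Big(\sum_{t\le T}\|x_t-CA^tz_0\|_Q^2\Big)^{1/2}\le GL\Big(\sum_tp_t^2\Big)^{1/2}\le\frac{\sqrt{12}}{84}\sqrt W\le\frac b{20}.$$

*Counting dimensions.* The sequences $(Q^{1/2}CA^tz)_{t\le T}$, for $z\in\mathbb R^{n_z}$, form a subspace of dimension at most $n_z$. The unit vector supported at entry $i$ and time $j$ lies within distance $\frac1{20}+\frac1{100}<\frac1{10}$ of this subspace. Its orthogonal projection onto the subspace therefore has squared norm at least $0.99$. These $nM$ unit vectors are orthonormal, so the trace of the projection is at least $0.99\,nM$. Thus $n_z\ge0.99\,nM$. ∎
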